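# DETECTION OF A SMOOTH REGRESSION FUNCTION THAT REACTS TO PAST OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function of known Hölder smoothness $\beta$ is observed at $n$ equidistant points and may depend on the past observations. This does not affect the Khasminskii–Liptser tracking estimator, but it changes the rate at which the function can be detected. For Gaussian noise of unknown bounded level, the minimax separation rate in the empirical $L_2$ norm is $n^{-\frac12+\frac1{8\beta}}$ for $\beta>1/2$ and $(n\log n)^{-\frac{\beta}{2\beta+1}}$ for $\beta\le1/2$. For Sobolev classes of integer order we find the exact limit of the minimax error. It is attained by a recursive test built from the tracking estimator with Butterworth gains.

## 1. Introduction.

Consider the observations

$$X_i=f(t_i)+\sigma(t_i)\xi_i,\qquad t_i=i/n,\quad i=1,\dots,n. \tag{1.1}$$

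The $\xi_i$ are i.i.d. with $E\xi_i=0$ and $E\xi_i^2=1$. The non-random function $\sigma$ is unknown, apart from the bound $0\le\sigma\le1$. Write $\beta=k+\alpha$ with integer $k\ge0$ and $\alpha\in(0,1]$. We use two classes of functions on $[0,1]$:

$$\Sigma(\beta,L)=\{f:\ |f^{(k)}(t)-f^{(k)}(s)|\le L|t-s|^\alpha\ \text{ for all } s,t\},$$

$$W(m,L)=\Big\{f:\ f^{(m-1)}\text{ is absolutely continuous},\ \int_0^1(f^{(m)})^2dt\le L^2\Big\}.$$

For the second class we put $\beta=m=k+1$.

Khasminskii and Liptser [10] estimate $f$ and its derivatives on-line by the recursion

$$\widehat f^{(j)}_i=\widehat f^{(j)}_{i-1}+\frac1n\widehat f^{(j+1)}_{i-1}+\frac{q_j}{nh^{j+1}}\big(X_i-\widehat f^{(0)}_{i-1}\big),\qquad j=0,\dots,\nu. \tag{1.2}$$

Here $\widehat f^{(\nu+1)}\equiv0$, and the gains are *stable*, that is, all roots of

$$p(u)=u^{\nu+1}+q_0u^\nu+\dots+q_\nu \tag{1.3}$$

have negative real parts. With $\nu=k$, $h=n^{-1/(2\beta+1)}$ and distinct roots, they obtain the minimax rate $n^{-\beta/(2\beta+1)}$ for $f$ after a short initial layer. The choice of gains is studied in [7].

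An on-line estimate is often acted upon while data are still arriving, and then the future of $f$ depends on the past of the data. Let $(\mathcal F_i)_{0\le i\le n}$ be a filtration such that $\xi_i$ is $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$. We call a random function $f$ *reactive* if, for each $i\ge1$, its values on $[0,t_i]$ are $\mathcal F_{i-1}$-measurable. Any signal steered by the past outputs of (1.2) is reactive.

Reaction is harmless for tracking. The bias estimate in [10] holds path by path, and the stochastic part of the error does not involve $f$. (See also [2] on tracking predictable parameters.) We ask about the problem that precedes tracking: *how large must a smooth reactive signal be for its presence to be noticed?*

For non-random $f$, Gaussian noise and $\beta>1/4$, the answer in $L_2$ is Ingster's rate $n^{-2\beta/(4\beta+1)}$, see [8]. Sharp asymptotics on ellipsoids are due to Ermakov [5]. This theory does not cover reactive signals. The closest work known to us is that of Bull [3], who detects a semimartingale signal that may depend on the past noise. He uses the supremum norm and obtains, up to a logarithm, the same rate $n^{-1/4}$ as for a fixed signal of smoothness $1/2$. Attacks that keep the innovations of a Kalman filter nearly white are studied in [1], with no smoothness constraint.

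We show that in $L_2$ reaction changes the rate, and we determine the new rate for every $\beta>0$. For $\beta=1$ the rates are as follows.

| signal | separation rate |
|---|---|
| non-random | $n^{-2/5}$ |
| reactive (Theorem 2.1) | $n^{-3/8}$ |
| allowed to see future noise (Remark 2) | no better than $n^{-1/3}$ |

The estimator (1.2) appears on both sides of the problem. For $\beta>1/2$, the optimal test correlates each observation with the preceding estimate, as in Kailath's estimator–correlator [9]:

$$T_n=\frac1n\sum_{i=1}^nZ_iX_i,\qquad Z_i=\sum_{j=0}^{\nu}\theta_jh^j\widehat f^{(j)}_{i-1},\qquad\theta_0=1. \tag{1.4}$$

Here (1.2) is started from zero and is run with $h$ of order $n^{-1/(2\beta)}$.

The least favourable signal, in turn, runs (1.2) with $\nu=0$ on the noise and subtracts about twice the result. This leaves the observations white. A signal of this kind with amplitude $a$ moves like a random walk with steps $a^2$. A causal $\beta$-smooth function can follow it with error $h^\beta=a^2\sqrt{nh}$, and that error goes unnoticed when it is below $n^{-1/2}$. These two relations give $a=n^{-1/2+1/(8\beta)}$.

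Section 2 states the results and Section 3 collects preliminaries. Sections 4 and 5 give the upper bounds for $\beta>1/2$ and $\beta\le1/2$. Section 6 gives the lower bounds, and Section 7 completes the proofs.

## 2. Properties of the tests.

2.1. **Conventions.** The letters $C,c$ denote positive constants that do not depend on $n$, $f$, $\sigma$ or the filtration. The symbols $o(\cdot)$, $o_P(\cdot)$, $O_P(\cdot)$ are uniform in the last three. Inequalities are asserted for large $n$. We write $\Phi$ for the standard normal distribution function, $^*$ for transposition, and

$$\langle x,y\rangle=\frac1n\sum_{i=1}^nx_iy_i,\qquad\|x\|_n^2=\langle x,x\rangle,\qquad f_i=f(t_i).$$

The law of $\xi_1$ is fixed. For a class $\mathcal C$ define

$$\mathcal R_n(\rho,\mathcal C)=\inf_\psi\Big\{\sup_{\sigma}P_{0,\sigma}(\psi=1)+\sup P\big(\psi=0,\ \|f\|_n\ge\rho\big)\Big\}. \tag{2.1}$$

The infimum is over all tests $\psi(X_1,\dots,X_n)$, on-line or not, and $P_{0,\sigma}$ corresponds to $f\equiv0$. The second supremum is over all $\sigma$, all filtered probability spaces, and all reactive $f$ whose paths lie in $\mathcal C$.

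Put $q=(q_0,\dots,q_\nu)^*$, $e_0=(1,0,\dots,0)^*$ and $A=S-qe_0^*$, where $S$ has ones just above the diagonal and zeros elsewhere. The characteristic polynomial of $A$ is (1.3).

2.2. **Formulation of main results.** Set

$$\rho_n=\begin{cases}n^{-\frac12+\frac1{8\beta}},&\beta>1/2,\\ (n\log n)^{-\frac{\beta}{2\beta+1}},&0<\beta\le1/2.\end{cases} \tag{2.2}$$

**Theorem 2.1.** *Let $\beta>0$ and $L>0$.*

1. *Suppose that $\beta>1/2$, or that $\beta\le1/2$ and $E|\xi_1|^3<\infty$. Then*
$$\lim_{r\to\infty}\limsup_{n\to\infty}\mathcal R_n\big(r\rho_n,\Sigma(\beta,L)\big)=0.$$
*For $\beta>1/2$ this is achieved by rejecting when $T_n>r^2\rho_n^2/2$, with $h=n^{-1/(2\beta)}$, $Z_i=\widehat f^{(0)}_{i-1}$, any $\nu\ge0$ and any stable gains.*

2. *If the noise is Gaussian, then*
$$\lim_{r\to0}\liminf_{n\to\infty}\mathcal R_n\big(r\rho_n,\Sigma(\beta,L)\big)=1.$$
*For $\beta\ge1/2$ this remains true if $\sigma\equiv1$ is known. For $\beta<1/2$ it remains true if $\sigma$ is an unknown constant in $[1/2,1]$.*

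The *Butterworth gains* of order $m$ are those for which $\nu=m-1$ and (1.3) has the roots $\exp\big(\sqrt{-1}\,\pi\frac{2j+m-1}{2m}\big)$, $j=1,\dots,m$.

**Theorem 2.2.** *Let the noise be Gaussian, let $m\ge1$ be an integer, let $r,L>0$, and take $\rho_n$ with $\beta=m$. Put*

$$\kappa=\Big(\frac{r^4}{2mL^2\sin\frac{\pi}{2m}}\Big)^{\frac1{2m-1}},\qquad d=\sqrt{2m-1}\,L\kappa^m.$$

*Then, whether $\sigma\le1$ is unknown or $\sigma\equiv1$ is known,*

$$\lim_{n\to\infty}\mathcal R_n\big(r\rho_n,W(m,L)\big)=2\Phi(-d/2).$$

*The limit is attained by rejecting when $T_n>\frac{2m-1}{4m}r^2\rho_n^2$. Here (1.2) has the Butterworth gains of order $m$ and $h=\kappa n^{-1/(2m)}$, and $\theta$ is determined by*

$$\theta^*q=\sin\frac\pi{2m},\qquad\theta^*A^jq=0,\quad 1\le j\le m-1. \tag{2.3}$$

For example, $Z_i=\widehat f^{(0)}_{i-1}$ for $m=1$, and $Z_i=\widehat f^{(0)}_{i-1}-h\widehat f^{(1)}_{i-1}/\sqrt2$ for $m=2$.

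For non-random $f$, a constant noise variance can be estimated at the rate $n^{-1/2}$ as soon as $\beta\ge1/4$, see [16]. Reaction moves this threshold to $1/2$.

**Corollary 2.1.** *Let the noise be Gaussian, let $\sigma\in[1/2,1]$ be an unknown constant, and let $f$ be reactive with paths in $\Sigma(\beta,L)$. If $1/2\le\beta\le1$, some estimator satisfies $\widehat\sigma^2-\sigma^2=O_P(n^{-1/2})$. If $\beta<1/2$, there is $c>0$ such that every estimator satisfies*

$$\liminf_{n\to\infty}\ \sup P\Big(|\widehat\sigma^2-\sigma^2|\ge c(n\log n)^{-\frac{2\beta}{2\beta+1}}\Big)\ge\frac12 .$$

*Remark 1.* For $\beta<1/2$, detection is easier than estimation by only a logarithmic factor. In this range it matters that $\sigma$ is unknown, as it is in [10]. If $\sigma$ is known and the noise is Gaussian, the statistic $\|X\|_n^2-\|\sigma\|_n^2$ detects signals whose norm is a large multiple of $n^{-1/4}$.

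*Remark 2.* The exponent for $\beta>1/2$ depends on causality. Let the noise be Gaussian and $\sigma\equiv1$. Take disjoint smooth bumps $\varphi_j$ of width $n^{-1/(2\beta+1)}$ that fill $[0,1]$, normalized by $\sum_i\varphi_j(t_i)^2=1$, and let $z_j=\sum_i\varphi_j(t_i)\xi_i$. The non-causal signal $f=-2\sum_jz_j\mathbf 1\{|z_j|\le c\}\varphi_j$ lies in $\Sigma(\beta,L)$ for small $c$, and its norm is of order $n^{-\beta/(2\beta+1)}$. It only reverses the signs of the small $z_j$, so the observations have exactly the null law.

## 3. Notations and Preliminaries.

Put $\eta_i=\sigma(t_i)\xi_i$. A sequence $\phi$ is *predictable* if $\phi_i$ is $\mathcal F_{i-1}$-measurable. We use the Dubins–Savage inequality [4]. If $\varepsilon_i$ are martingale differences with conditional variances $v_i$, then

$$P\Big(\sum\varepsilon_i\ge x+y\sum v_i\Big)\le\frac1{1+xy},\qquad x,y>0. \tag{3.1}$$

3.1. **Differences of the signal.** Extend $f$ to $t<0$ by its Taylor polynomial of degree $k$ at zero. This preserves the smoothness constraint. With $\nabla f_i=f_i-f_{i-1}$, all the sequences $\nabla^jf$ are predictable, and

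$$\nabla^jf_i=\int_{[0,1/n]^j}f^{(j)}(t_i-s_1-\dots-s_j)\,ds. \tag{3.2}$$

For $f\in W(m,L)$, Cauchy's inequality and summation over $i$ give

$$\|\nabla^mf\|_n\le Ln^{-m}. \tag{3.3}$$

**Lemma 3.1.** *Let $f$ belong to either class, let $N$ be an integer with $k<N\le n$, and suppose that $\|f\|_n\ge(N/n)^\beta$. Then for $0\le j\le k$*

$$\|\nabla^jf\|_n+(N/n)^{1/2}\max_{1\le i\le n}|\nabla^jf_i|\le CN^{-j}\|f\|_n.$$

*Proof.* Put $H=N/n$ and split $\{1,\dots,n\}$ into blocks $\mathcal B$ of between $N$ and $2N$ consecutive integers. Each point lies in at most two of the intervals $I_{\mathcal B}=[(\min\mathcal B-k)/n,\ \max\mathcal B/n]$.

Let $P_{\mathcal B}$ be the Taylor polynomial of $f$ of degree $k$ at the left end of $I_{\mathcal B}$. On this interval $H^j|f^{(j)}-P_{\mathcal B}^{(j)}|\le\epsilon_{\mathcal B}$, where $\epsilon_{\mathcal B}=CH^\beta$ in the Hölder case and $\epsilon_{\mathcal B}=CH^{m-1/2}\|f^{(m)}\|_{L_2(I_{\mathcal B})}$ in the Sobolev case. In both cases $H\sum\epsilon_{\mathcal B}^2\le CH^{2\beta}$.

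Equivalence of norms on polynomials of degree $k$ gives

$$H^{2j}\max_{I_{\mathcal B}}|P_{\mathcal B}^{(j)}|^2\le\frac CN\sum_{i\in\mathcal B}P_{\mathcal B}(t_i)^2.$$

The constant is uniform in $N$ because Riemann sums converge. Hence, by (3.2),

$$H\sum_{\mathcal B}\max_{i\in\mathcal B}|N^j\nabla^jf_i|^2\le C\big(\|f\|_n^2+H^{2\beta}\big)\le C\|f\|_n^2 .$$

This implies both bounds. □

3.2. **Weights of the tracker.** Let $\mu=1/(nh)\to0$. The vector $y_i=(h^j\widehat f_i^{(j)})_{j\le\nu}$ satisfies $y_i=(I+\mu A)y_{i-1}+\mu qX_i$. Therefore

$$Z_i=\sum_{l=1}^{i-1}w_lX_{i-l},\qquad w_l=\mu\,\theta^*(I+\mu A)^{l-1}q.$$

Since $A$ is stable, a quadratic Lyapunov function gives $\|(I+\mu A)^l\|\le Ce^{-c\mu l}$. Since $Ae_0=-q$, we have $\sum_{l\ge1}w_l=-\theta^*A^{-1}q=\theta_0=1$.

Define the repeated tail sums $w^{[0]}=w$ and $w_l^{[j+1]}=\sum_{s\ge l}w_s^{[j]}$. Explicitly,

$$w_l^{[j]}=\mu^{1-j}\theta^*(-A)^{-j}(I+\mu A)^{l-1}q.$$

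Let $K_j(t)=\theta^*(-A)^{-j}e^{tA}q$, the $j$-fold tail integral of $K_0$. By dominated convergence,

$$|w_l^{[j]}|\le C\mu^{1-j}e^{-c\mu l},\qquad\sum_l(w_l^{[j]})^2=\mu^{1-2j}\Big(\int_0^\infty K_j^2\,dt+o(1)\Big). \tag{3.4}$$

3.3. **Butterworth gains.** For these gains $p(0)=1$ and $p'(0)=\gamma:=1/\sin\frac\pi{2m}$. Let $\chi$ solve

$$p(d/dt)\chi=0,\qquad\chi(0)=1,\qquad\chi'(0)=\dots=\chi^{(m-1)}(0)=0.$$

Put $I_0=\int_0^\infty\chi^2dt$ and $I_m=\int_0^\infty(\chi^{(m)})^2dt$. The extremal problem behind the next lemma belongs to the theory of Kolmogorov-type inequalities in $L_2$ on the half-line, cf. [6].

**Lemma 3.2.** *The equations (2.3) have a unique solution. For it $\theta_0=1$, $K_0=\chi/\gamma$ and $K_m=-\chi^{(m)}/\gamma$. Moreover*

$$I_m=\frac{\gamma}{2m},\qquad I_0=\frac{(2m-1)\gamma}{2m}.$$

*Proof.* The vectors $q,Aq,\dots,A^{m-1}q$ have the same span as $q,Sq,\dots,S^{m-1}q$. The latter form a basis because $q_{m-1}\ne0$, so $\theta$ exists and is unique. The functions $K_0$ and $\chi/\gamma$ solve the same initial value problem, so they coincide. Integrating the equation for $\chi$ gives $\int_0^\infty\chi\,dt=\gamma$, whence $\theta_0=\int_0^\infty K_0\,dt=1$.

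Every root of $p$ satisfies $u^{2m}=(-1)^{m-1}$. Hence the $m$-fold tail integral of $\chi$ is $-\chi^{(m)}$. If $y$ and its derivatives decay exponentially and $y'(0)=\dots=y^{(m-1)}(0)=0$, then $m$ integrations by parts give

$$\int_0^\infty\big(\chi y+\chi^{(m)}y^{(m)}\big)dt=\gamma y(0).$$

The choice $y=\chi$ gives $I_0+I_m=\gamma$. The choice $y=t\chi'$ gives $I_0=(2m-1)I_m$. □

## 4. Upper bound for smooth signals.

In this section $\beta>1/2$ and $h=\kappa n^{-1/(2\beta)}$ with a fixed $\kappa>0$. Then

$$\mu\to0,\qquad h^\beta=\kappa^\beta n^{-1/2}=o(\rho_n),\qquad(\mu/n)^{1/2}=\kappa^{-1/2}\rho_n^2. \tag{4.1}$$

Put $V_i^{[j]}=\sum_{l=1}^{i-1}w_l^{[j]}\eta_{i-l}$ and $G=\langle V^{[0]},\eta\rangle$. Under the null hypothesis $T_n=G$. By (3.4),

$$E(V_i^{[j]})^2\le C\mu^{1-2j}. \tag{4.2}$$

The next statement bounds how much of its energy a reactive signal can remove from $T_n$.

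**Proposition 4.1.** *Fix $r>0$. On the event $\mathcal E=\{\|f\|_n\ge r\rho_n\}$,*

$$T_n\ge(1-o_P(1))\|f\|_n^2+G-R,$$

*where*

$$R=\begin{cases}Ln^{-m}\|V^{[m]}\|_n&\text{for }W(m,L),\\ C\mu^kh^\beta\big(\|V^{[k]}\|_n+\mu\|V^{[k+1]}\|_n\big)&\text{for }\Sigma(\beta,L),\end{cases}$$

*and $C$ does not depend on $r$.*

*Proof.* With $u_i=\sum_{l<i}w_lf_{i-l}$,

$$T_n=\langle u,f\rangle+\langle u,\eta\rangle+\langle f,V^{[0]}\rangle+G.$$

Call a term *negligible* if it is $o_P(1)\|f\|_n^2$ on $\mathcal E$.

*The first term.* Put $N=\lfloor n(r\rho_n)^{1/\beta}\rfloor$. Then $\mu N\to\infty$ by (4.1), and Lemma 3.1 applies on $\mathcal E$. Let $f^{\{l\}}_i=f_{i-l}\mathbf 1\{i>l\}$. We claim that for all $l\ge1$

$$\|f^{\{l\}}-f\|_n\le C(l/N)^{1/2}\|f\|_n.$$

For $l>N$ this is trivial, so let $l\le N$. The indices $i\le l$ contribute at most $(l/n)^{1/2}\max_i|f_i|$, which is bounded by Lemma 3.1. If $k\ge1$, the other indices contribute at most $l\|\nabla f\|_n\le C(l/N)\|f\|_n$. If $k=0$, they contribute at most $L(l/n)^\beta\le L(l/N)^\beta\|f\|_n$, by the Hölder condition or by (3.3). Since $\beta>1/2$, the claim follows.

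Now $u-f=\sum_lw_l(f^{\{l\}}-f)$, so $\|u-f\|_n\le C(\mu N)^{-1/2}\|f\|_n$. Thus $\langle u,f\rangle-\|f\|_n^2$ is negligible.

*Martingale terms.* For predictable $\phi$ and $\epsilon>0$, inequality (3.1) gives

$$P\Big(|\langle\phi,\eta\rangle|\ge\epsilon\big(r^2\rho_n^2+\|\phi\|_n^2\big)\Big)\le\frac2{1+\epsilon^2r^2n\rho_n^2}\to0.$$

So $\langle\phi,\eta\rangle$ is negligible whenever $\|\phi\|_n\le C\|f\|_n$ on $\mathcal E$. In particular, $\langle u,\eta\rangle$ is negligible.

*The feedback term.* The definition of the tail sums gives

$$V_i^{[j]}=w_1^{[j+1]}\eta_i-\big(V_{i+1}^{[j+1]}-V_i^{[j+1]}\big).$$

Summing by parts and using $V_1^{[j+1]}=0$, we get

$$\langle\phi,V^{[j]}\rangle=w_1^{[j+1]}\langle\phi,\eta\rangle-\frac1n\phi_nV_{n+1}^{[j+1]}+\langle\nabla\phi,V^{[j+1]}\rangle. \tag{4.3}$$

Suppose that $\phi$ is predictable and that on $\mathcal E$

$$\|\phi\|_n+h^{1/2}|\phi_n|\le C\mu^j\|f\|_n. \tag{4.4}$$

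Then the first term on the right of (4.3) is negligible, because $|w_1^{[j+1]}|\le C\mu^{-j}$. By (4.2), the second is $\|f\|_nO_P\big(n^{-1}(h\mu)^{-1/2}\big)=\|f\|_nO_P(n^{-1/2})$, which is also negligible.

Put $b=\lceil1/\mu\rceil$. Lemma 3.1 with $N=b$ shows that $\phi=\nabla^jf$ satisfies (4.4) for $j\le k$. In the Sobolev case, apply (4.3) for $j=0,\dots,m-1$. Up to negligible terms, $\langle f,V^{[0]}\rangle$ equals $\langle\nabla^mf,V^{[m]}\rangle$, and (3.3) finishes the proof.

In the Hölder case, $k$ applications of (4.3) leave $\langle\phi,V^{[k]}\rangle$ with $\phi=\nabla^kf$. By (3.2), $|\phi_i-\phi_l|\le Ln^{-k}(|i-l|/n)^\alpha$. Note that $n^{-k}h^\alpha=\mu^kh^\beta$. The predictable average $\bar\phi_i=b^{-1}\sum_{l=0}^{b-1}\phi_{i-l}$ therefore satisfies

$$|\phi_i-\bar\phi_i|\le C\mu^kh^\beta,\qquad|\nabla\bar\phi_i|\le C\mu^{k+1}h^\beta.$$

In particular $\bar\phi$ obeys (4.4) with $j=k$. Bound $\langle\phi-\bar\phi,V^{[k]}\rangle$ by Cauchy's inequality, and apply (4.3) once more to $\bar\phi$. This gives the stated $R$. □

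**Lemma 4.1.** *In the Hölder case, $EG^2\le C\rho_n^4$ and $ER\le C\rho_n^2$.*

*Proof.* The summands of $G$ are orthogonal, so $EG^2\le C\mu/n$. By (4.2), $ER\le Ch^\beta\mu^{1/2}$. Now use (4.1). □

**Lemma 4.2.** *In the setting of Theorem 2.2, put $s_n=\frac{2m-1}{2m}r^2\rho_n^2/d$. Then for $x>0$*

$$P(\pm G\ge xs_n)\le\Phi(-x)+o(1),\qquad R\le(1+o_P(1))\frac{r^2\rho_n^2}{2m}.$$

*Proof.* By Lemma 3.2, the definitions of $\kappa$ and $d$ read

$$L^2\kappa^{2m-1}=r^4I_m,\qquad d^2=r^4\kappa I_0. \tag{4.5}$$

The variable $G$ is a centred quadratic form in $\xi$. By (3.4), (4.1) and (4.5), its variance is at most

$$\frac1n\sum_lw_l^2\sim\frac{\rho_n^4I_0}{\kappa\gamma^2}=s_n^2.$$

The operator norm of its matrix is at most $n^{-1}\sum|w_l|=o(s_n)$. After diagonalization, Lindeberg's theorem shows that every limit law of $G/s_n$ is centred normal with variance at most one.

The non-negative quadratic form $\|V^{[m]}\|_n^2$ has mean at most $(1+o(1))\mu^{1-2m}I_m/\gamma^2$. The operator norm of its matrix is at most $n^{-1}(\sum_l|w_l^{[m]}|)^2\le Ch\mu^{1-2m}$. Its variance is at most twice the product of these two numbers, and $h\to0$. Hence

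$$R\le(1+o_P(1))Lh^m\mu^{1/2}I_m^{1/2}/\gamma=(1+o_P(1))\,r^2\rho_n^2I_m/\gamma,$$

and $I_m/\gamma=1/(2m)$. □

## 5. Upper bound for rough signals.

Let $\beta\le1/2$ and $E|\xi_1|^3<\infty$. The test of this section gains a logarithm by giving large weight to rare runs of observations. A gain of the same kind is known in the estimation of the $L_1$ norm [11]. Put

$$b=\Big\lceil n\Big(\frac{16}{L^2n\log n}\Big)^{\frac1{2\beta+1}}\Big\rceil,\qquad J=\lfloor n/b\rfloor,\qquad\delta=L(b/n)^\beta,\qquad\lambda=\frac1{b\delta}.$$

Then $\delta/\rho_n$ tends to a positive constant, $b$ grows like a power of $n$, and $J\ge\sqrt n$. Consequently

$$b\lambda^2\le\tfrac1{16}\log n\le\tfrac18\log J,\qquad b\lambda^3\to0. \tag{5.1}$$

Let $\operatorname{cl}(y)$ be $y$ clipped to $[-\frac12,\frac12]$, and let $\mathcal B_j=\{(j-1)b+1,\dots,jb\}$. Define

$$\Pi_j^\pm=\prod_{i\in\mathcal B_j}\big(1+\operatorname{cl}(\pm\lambda X_i)\big),\qquad\Pi=\frac1J\sum_{j=1}^J(\Pi_j^++\Pi_j^-).$$

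**Lemma 5.1.** *Uniformly in $j$ and in non-random $|z|\le\log n$, the product $M=\prod_{i\in\mathcal B_j}\big(1+\operatorname{cl}(z/b\pm\lambda\eta_i)\big)$ satisfies*

$$EM=e^z(1+o(1)),\qquad EM^2\le2e^{2z}J^{1/8}.$$

*Proof.* We have $|\operatorname{cl}(y)-y|\le4|y|^3$ and $|z|/b\le\lambda$. So each factor has mean $1+z/b+O(\lambda^3)$ and second moment at most $1+2z/b+z^2/b^2+\lambda^2+O(\lambda^3)$. Multiply these and use (5.1). □

**Proposition 5.1.** *Under the null hypothesis $P(\Pi>3)\to0$. For reactive $f$ with paths in $\Sigma(\beta,L)$, uniformly, $P(\Pi\le3,\ \|f\|_n\ge11\delta)\to0$.*

*Proof.* Under the null hypothesis the blocks are independent. Lemma 5.1 with $z=0$ and Chebyshev's inequality give $\Pi\to2$ in probability.

In general, put $x_j=f_{(j-1)b+1}/\delta$. Let $\epsilon_j=\pm1$ be its sign, and let $z_j=\min(|x_j|,\frac34\log J)-1$. These variables are $\mathcal F_{(j-1)b}$-measurable. However the signal reacts within the block, the Hölder condition gives $\epsilon_j\lambda f_i\ge z_j/b$ for $i\in\mathcal B_j$. The factors are positive and monotone, so

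$$\Pi_j^++\Pi_j^-\ge M_j:=\prod_{i\in\mathcal B_j}\big(1+\operatorname{cl}(z_j/b+\epsilon_j\lambda\eta_i)\big).$$

By Lemma 5.1, the conditional mean $\overline M_j$ of $M_j$ is at least $\frac13\min(e^{|x_j|},J^{3/4})$, and its conditional variance is at most $J^{7/8}\overline M_j$. Apply (3.1) to $\overline M_j-M_j$ with $x=J$ and $y=J^{-7/8}/2$. With probability tending to one,

$$\Pi\ge\frac\Xi6-1,\qquad\text{where}\quad\Xi=\frac1J\sum_j\min(e^{|x_j|},J^{3/4}).$$

It remains to show that $\Xi>24$ when $\|f\|_n\ge11\delta$.

Attach the leftover indices to the last block. The Hölder condition gives $\|f\|_n^2\le4\delta^2(J^{-1}\sum x_j^2+4)$, so $J^{-1}\sum x_j^2>26$. If all $|x_j|\le J^{3/8}$, then $\Xi\ge J^{-1}\sum x_j^2>26$.

Otherwise, since $|x_{j+1}-x_j|\le1$, at least $J^{3/8}/2$ blocks have $|x_j|\ge J^{3/8}/2$. Then $\Xi\ge J^{1/8}/2>24$. □

## 6. Lower bounds.

6.1. **Invisible signals.** In this section the noise is Gaussian. On a filtered space with measure $Q$, let $\zeta_i$ be standard normal, $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$. Call a predictable sequence $g$, depending on $n$, *invisible at level* $\bar\sigma_n\ge1$ if the law of

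$$Y=(g_i+\zeta_i)_{i\le n}$$

is within $o(1)$ of $N(0,\bar\sigma_n^2I)$ in total variation. No smoothness is required of $g$.

**Lemma 6.1.** *Let $g$ be invisible at level $\bar\sigma_n$, and let $f$ be reactive with paths in $\mathcal C$, one of our two classes. Put*

$$\Delta_i=f_i-g_i,\qquad\Lambda=\exp\Big(\sum\Delta_i\zeta_i-\frac12\sum\Delta_i^2\Big).$$

*Then*

$$\mathcal R_n(\rho,\mathcal C)\ge E_Q\min(1,\Lambda)-Q\big(\|f\|_n<\bar\sigma_n\rho\big)-o(1).$$

*The bound uses only the noise levels $\sigma\equiv1$ and $\sigma\equiv1/\bar\sigma_n$.*

*Proof.* Under the probability measure $dP=\Lambda\,dQ$, the variable $\xi_i=\zeta_i-\Delta_i$ is standard normal and independent of $\mathcal F_{i-1}$, and $Y_i=f_i+\xi_i$. So under $P$ the vector $Y/\bar\sigma_n$ follows (1.1) with the signal $f/\bar\sigma_n\in\mathcal C$ and $\sigma\equiv1/\bar\sigma_n$. Under $Q$ its law is within $o(1)$ of $P_{0,1}$. Finally, for any test $\psi$ and any event $\mathcal E$,

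$$Q(\psi=1)+P(\psi=0,\ \mathcal E)\ge E_Q\min(1,\Lambda)-Q(\mathcal E^c).\qquad\square$$

We need two invisible signals, and both come from coding with feedback. The first is the Schalkwijk–Kailath scheme [14].

**Lemma 6.2.** *Let $na^2\to\infty$ and $na^4\to0$, and put $\tau=(1+a^2)^{-1/2}$. Let $g_1\sim N(0,a^2)$ be $\mathcal F_0$-measurable, and set*

$$g_{i+1}=\tau(g_i-a^2\zeta_i).$$

*Then $g$ is invisible at level $1$, $\|g\|_n=a(1+o_P(1))$, and $E(g_i-g_l)^2\le a^4|i-l|$.*

*Proof.* If $g_i\sim N(0,a^2)$, then $g_{i+1}\sim N(0,a^2)$ and $Eg_{i+1}Y_i=0$. By induction, the $Y_i$ are i.i.d. $N(0,1+a^2)$ and $g_{i+1}$ is independent of $Y_1,\dots,Y_i$. The Kullback–Leibler distance of the law of $Y$ from $N(0,I)$ is at most $na^4/4$.

Further, $Eg_ig_l=a^2\tau^{|i-l|}$. This gives $\operatorname{Var}\|g\|_n^2\le Ca^2/n=o(a^4)$. Together with $1-\tau\le a^2/2$ it also gives the last claim. □

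For $\beta<1/2$ a Gaussian signal loses a power of the logarithm, so we need a bounded one. We use posterior matching [15], combined with matching of moments as in [11].

**Lemma 6.3.** *Let $\beta<1/2$ and $a=2r\rho_n$. There is a sequence $g$, invisible at level $\sqrt{1+a^2}$, with $\|g\|_n=a(1+o_P(1))$. With probability tending to one it satisfies*

$$|g_i-g_l|\le Ca\big(a^2|i-l|\log n\big)^\beta\quad\text{for all }i,l\le n,$$

*where $C$ depends only on $\beta$.*

*Proof.* Choose an integer $M$ with $(M+1)\beta>2\beta+1$, so that $na^{M+1}\to0$. Restrict the standard normal density to $[-B,B]$. On $[-1,1]$, add the polynomial of degree at most $M$ that restores the moments of orders $0,\dots,M$. This polynomial tends to zero as $B\to\infty$. For a large fixed $B$ we thus obtain a probability density that is bounded away from zero on $[-B,B]$. Its quantile function $\phi:[0,1]\to[-B,B]$ is Lipschitz, and $\int_0^1\phi\,du=0$.

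Let $U_1$ be uniform on $[0,1]$ and $\mathcal F_0$-measurable. Define

$$g_i=a\phi(U_i),\qquad U_{i+1}=F(U_i,Y_i),\qquad F(u,y)=\frac{\int_0^ue^{a\phi(s)y-a^2\phi(s)^2/2}ds}{\int_0^1e^{a\phi(s)y-a^2\phi(s)^2/2}ds}.$$

If $U_i$ is uniform, then $F(\cdot,y)$ is its conditional distribution function given $Y_i=y$. By induction, $U_{i+1}$ is uniform and independent of $Y_1,\dots,Y_i$, and the $Y_i$ are i.i.d.

The density of $Y_1$ relative to $N(0,1)$ is $\sum_ja^jE\phi(U_1)^jH_j/j!$, where $H_j$ are the Hermite polynomials. The density of $N(0,1+a^2)$ has the same expansion with normal moments in place of $E\phi(U_1)^j$. The terms with $j\le M$ agree, so the two densities differ by $O(a^{M+1})$ in $L_2$, and hence in $L_1$. Since $na^{M+1}\to0$, the sequence $g$ is invisible.

Next,

$$\|g\|_n^2=\|Y\|_n^2-\|\zeta\|_n^2-2\langle g,\zeta\rangle=a^2+O_P(n^{-1/2}),$$

and $n^{-1/2}=o(a^2)$ because $\beta<1/2$.

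With probability tending to one, $\max_i|\zeta_i|\le2\sqrt{\log n}$. On that event, Taylor's formula gives

$$U_{i+1}-U_i=a\Psi(U_i)\zeta_i+O(a^2\log n),\qquad\Psi(u)=\int_0^u\phi\,ds.$$

Since $\Psi(U_i)$ is predictable and bounded by $B$, a sum of $l$ consecutive terms $\Psi(U_i)\zeta_i$ exceeds $3B\sqrt{l\log n}$ in modulus with probability at most $2n^{-9/2}$. Hence, with probability tending to one, for all $i,l$ and $x=a^2l\log n$,

$$|U_{i+l}-U_i|\le\min\big(1,\ C\sqrt x+Cx\big)\le Cx^\beta.$$

It remains to use that $\phi$ is Lipschitz. □

6.2. **Following an invisible signal in a Hölder class.** The next lemma is a causal form of McShane's construction [12].

**Lemma 6.4.** *Let $g$ be predictable, and let $\omega(s)=Ks^{\beta'}$ with $K>0$ and $0<\beta'\le1$. There is a reactive function $v$ on $(-\infty,1]$ such that $|v(t)-v(t')|\le\omega(|t-t'|)$ and*

$$|v(t_i)-g_i|\le D_i:=\max_{0\le l<i}\big(|g_i-g_{i-l}|-\omega(l/n)\big).$$

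*Proof.* Interpolate $g$ linearly, with $g(t)=g_1$ for $t\le t_1$. Put

$$u(t)=\inf_{s\ge0}\big[g(t-s)+\omega(s)\big],\qquad v(t)=\sup_{s\ge0}\big[u(t-s)-\omega(s)\big].$$

Both functions are reactive. Let $s>0$. Subadditivity of $\omega$ gives $u(t+s)\le u(t)+\omega(s)$. The function $v$ inherits this inequality, being a supremum of translates of $u$. Subadditivity also gives $v(t+s)\ge v(t)-\omega(s)$.

Since $u\le g$, we have $u(t)\le v(t)\le\sup_s[g(t-s)-\omega(s)]$. Hence

$$|v(t_i)-g_i|\le\sup_{s\ge0}\big[|g_i-g(t_i-s)|-\omega(s)\big].$$

The bracket is convex in $s$ between design points and decreasing for $s\ge t_{i-1}$. So the supremum equals $D_i$. □

**Proposition 6.1.** *For $\beta>1/2$,*

$$\liminf_{n\to\infty}\mathcal R_n\big(r\rho_n,\Sigma(\beta,L)\big)\ge1-Cr^{\frac{4\beta}{2\beta-1}},$$

*with $C$ independent of $r$. For $\beta\le1/2$ and small $r$, the lower limit equals $1$.*

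*Proof.* Put $a=2r\rho_n$. Take $g$ from Lemma 6.2 if $\beta\ge1/2$, and from Lemma 6.3 if $\beta<1/2$.

Let $\beta\le1/2$. With probability tending to one, for all $i,l$,

$$|g_i-g_l|\le Ca(a^2|i-l|\log n)^\beta=C(2r)^{1+2\beta}(|i-l|/n)^\beta.$$

For $\beta=1/2$ this follows, with $C=3$, from the Gaussian tail bound and Lemma 6.2. Take $f=v$ from Lemma 6.4 with $\omega(s)=Ls^\beta$. For small $r$, all $D_i$ vanish on the above event. There $\Lambda=1$ and $\|f\|_n=\|g\|_n$, so Lemma 6.1 applies.

Now let $\beta>1/2$. Define $h$ by $a^2\sqrt{nh}=h^\beta$, that is,

$$h=(2r)^{4/(2\beta-1)}n^{-1/(2\beta)}.$$

Take $v$ from Lemma 6.4 with $\beta'=\min(\beta,1)$ and $\omega(s)=c_0h^\beta(s/h)^{\beta'}$. Put $f(t)=\int\varphi(x)v(t-hx)\,dx$, where $\varphi$ is a smooth density supported in $[0,1]$. This function is reactive, and $|f-v|\le c_0h^\beta$.

If $\beta\le1$, then $f\in\Sigma(\beta,c_0)$. If $\beta>1$, then $|v'|\le c_0h^{\beta-1}$, so $|f^{(j)}|\le Cc_0h^{\beta-j}$ for $j=k,k+1$. This gives $f\in\Sigma(\beta,Cc_0)$. In either case $f\in\Sigma(\beta,L)$ for a suitable $c_0=c_0(\beta,L)$.

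Fix $i$, and let $M_j$ be the maximum of $|g_i-g_{i-l}|$ over $0\le l<i$ with $l\le2^jnh$. By Lemma 6.2 and Kolmogorov's chaining argument, for every $\ell>2$

$$EM_j^\ell\le C_\ell(a^42^jnh)^{\ell/2}=C_\ell\,2^{j\ell/2}h^{\beta\ell}.$$

Splitting the range of $l$ dyadically, we have

$$D_i^2\le M_0^2+\sum_{j\ge0}M_{j+1}^2\mathbf 1\{M_{j+1}>c_0h^\beta2^{j\beta'}\}.$$

Therefore

$$ED_i^2\le Ch^{2\beta}\sum_{j\ge0}2^{j(\ell/2-\beta'(\ell-2))}.$$

The series converges for large $\ell$, because $\beta'>1/2$. Thus

$$E_Q\sum\Delta_i^2\le Cnh^{2\beta}=C(2r)^{8\beta/(2\beta-1)}.$$

In particular $\|\Delta\|_n=o_P(a)$, so $Q(\|f\|_n<r\rho_n)\to0$. Since $E_Q\log(1/\Lambda)=\frac12E_Q\sum\Delta_i^2$, Pinsker's inequality gives

$$E_Q\min(1,\Lambda)\ge1-\tfrac12\Big(E_Q\sum\Delta_i^2\Big)^{1/2}.$$

Lemma 6.1 completes the proof. □

6.3. **Following an invisible signal in a Sobolev class.**

**Proposition 6.2.** *In the setting of Theorem 2.2, $\liminf_n\mathcal R_n(r\rho_n,W(m,L))\ge2\Phi(-d/2)$.*

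*Proof.* Take $r_1>r$ and $\kappa_1$ with $L^2\kappa_1^{2m-1}>r_1^4I_m$. Put $a=r_1\rho_n$ and $h=\kappa_1n^{-1/(2m)}$, and take $g$ from Lemma 6.2. Define

$$\tilde f(t)=g_1+\sum_{l\ge1:\ t_l<t}(g_{l+1}-g_l)\Big[1-\chi\Big(\frac{t-t_l}h\Big)\Big].$$

This function is reactive. Its derivative of order $m-1$ is absolutely continuous, since $1-\chi$ vanishes to order $m$ at zero. With

$$\Gamma_y(t)=\sum_{l\ge1:\ t_l<t}y\Big(\frac{t-t_l}h\Big)(g_{l+1}-g_l),$$

we have $\tilde f(t_i)-g_i=-\Gamma_\chi(t_i)$ and $\tilde f^{(m)}=-h^{-m}\Gamma_{\chi^{(m)}}$.

Let $y$ be $\chi$ or $\chi^{(m)}$, and substitute $g_{l+1}-g_l=-\tau a^2\zeta_l-(1-\tau)g_l$. The second summand contributes to $\Gamma_y(t)$ a term with standard deviation at most $Ca^3nh$. This is $o(a^2\sqrt{nh})$, because $a^2nh\to0$.

The first summand gives a centred Gaussian process with covariance bounded by $Ca^4nh\,e^{-c|t-t'|/h}$. For $t\ge\sqrt h$ its variance is $a^4nh(\int_0^\infty y^2dt+o(1))$. By Chebyshev's inequality, both $\|\Gamma_y\|_n^2$ and $\int_0^1\Gamma_y^2dt$ equal $a^4nh(\int_0^\infty y^2dt+o_P(1))$. Hence, in probability,

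$$\sum_i(\tilde f(t_i)-g_i)^2\to d_1^2:=r_1^4\kappa_1I_0,\qquad\int_0^1(\tilde f^{(m)})^2dt\to r_1^4\kappa_1^{1-2m}I_m<L^2.$$

Let $f$ equal $\tilde f$ until $\int_0^t(\tilde f^{(m)})^2ds$ reaches $L^2$, and continue it afterwards by its Taylor polynomial of degree $m-1$. Then $f$ is reactive, all its paths lie in $W(m,L)$, and $Q(f=\tilde f)\to1$. So $\sum\Delta_i^2\to d_1^2$ in probability, and $Q(\|f\|_n<r\rho_n)\to0$.

Stop the sums just before $\sum\Delta_i^2$ exceeds $d_1^2+1$. This stopping is predictable and, with probability tending to one, changes nothing. For the stopped sums,

$$E_Q\exp\Big(\sqrt{-1}\,x\sum\Delta_i\zeta_i+\frac{x^2}2\sum\Delta_i^2\Big)=1,\qquad x\in\mathbb R.$$

By bounded convergence, $\sum\Delta_i\zeta_i$ tends in law to $N(0,d_1^2)$. Therefore $E_Q\min(1,\Lambda)\to2\Phi(-d_1/2)$. Apply Lemma 6.1, and let $r_1\downarrow r$ and $\kappa_1\downarrow\kappa$. By (4.5), $d_1\to d$. □

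## 7. Proofs of Theorems 2.1, 2.2 and Corollary 2.1.

*Theorem 2.1.* Let $\beta>1/2$. By Lemma 4.1, the test $T_n>r^2\rho_n^2/2$ has size at most $Cr^{-4}$. By Proposition 4.1, outside an event of vanishing probability, a missed signal with $\|f\|_n\ge r\rho_n$ forces $|G|+R\ge r^2\rho_n^2/4$. This has probability at most $Cr^{-2}$.

For $\beta\le1/2$, part 1 follows from Proposition 5.1. Part 2 is Proposition 6.1, whose proof uses the level $\bar\sigma_n=1$ for $\beta\ge1/2$ and a level $\bar\sigma_n\to1$ for $\beta<1/2$. □

*Theorem 2.2.* The threshold of the test is $ds_n/2$. By Lemma 4.2, its size is at most $\Phi(-d/2)+o(1)$. On $\{\|f\|_n\ge r\rho_n\}$, Proposition 4.1 and Lemma 4.2 give

$$T_n\ge\Big(1-\frac1{2m}-o_P(1)\Big)r^2\rho_n^2+G=(d-o_P(1))s_n+G.$$

So the probability of a miss is also at most $\Phi(-d/2)+o(1)$. Proposition 6.2, which uses only $\sigma\equiv1$, gives the matching lower bound. □

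*Corollary 2.1.* For $1/2\le\beta\le1$, take Rice's estimator [13],

$$\widehat\sigma^2=\frac1{2(n-1)}\sum_{i=2}^n(X_i-X_{i-1})^2.$$

By the triangle inequality, the signal changes $\widehat\sigma$ by at most $Ln^{-\beta}\le Ln^{-1/2}$. Without the signal, $\widehat\sigma^2=\sigma^2+O_P(n^{-1/2})$.

For $\beta<1/2$, the proof of Proposition 6.1 gives, for a small fixed $r$, two admissible laws of the observations whose total variation distance tends to zero. Their noise variances are $1$ and $(1+a^2)^{-1}$, with $a=2r\rho_n$, and these differ by at least $2r^2\rho_n^2$. Under one of the two laws, any estimator errs by at least $r^2\rho_n^2$ with probability at least $1/2-o(1)$. □

## References

[1] Bai, C.-Z., Pasqualetti, F. and Gupta, V. (2017) Data-injection attacks in stochastic control systems: detectability and performance tradeoffs, *Automatica*, **82**, pp. 251–260.

[2] Belitser, E. and Serra, P. (2013) Online tracking of a predictable drifting parameter of a time series, arXiv:1306.0325.

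[3] Bull, A. D. (2017) Semimartingale detection and goodness-of-fit tests, *Ann. Statist.*, **45**, pp. 1254–1283.

[4] Dubins, L. E. and Savage, L. J. (1965) A Tchebycheff-like inequality for stochastic processes, *Proc. Nat. Acad. Sci. USA*, **53**, pp. 274–275.

[5] Ermakov, M. S. (1990) Minimax detection of a signal in a Gaussian white noise, *Theory Probab. Appl.*, **35**, pp. 667–679.

[6] Gabushin, V. N. (1969) The best approximation of the differentiation operator on the half-line, *Math. Notes*, **6**, pp. 804–810.

[7] Goldentayer, L. and Liptser, R. (2002) On-line tracking of a smooth regression function, arXiv:math/0207044.

[8] Ingster, Yu. I. and Suslina, I. A. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.

[9] Kailath, T. (1969) A general likelihood-ratio formula for random signals in Gaussian noise, *IEEE Trans. Inform. Theory*, **15**, pp. 350–361.

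[10] Khasminskii, R. and Liptser, R. (2002) On-line estimation of a smooth regression function, *Theory Probab. Appl.*, **47**, pp. 541–550.

[11] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999) On estimation of the $L_r$ norm of a regression function, *Probab. Theory Relat. Fields*, **113**, pp. 221–253.

[12] McShane, E. J. (1934) Extension of range of functions, *Bull. Amer. Math. Soc.*, **40**, pp. 837–842.

[13] Rice, J. (1984) Bandwidth choice for nonparametric regression, *Ann. Statist.*, **12**, pp. 1215–1230.

[14] Schalkwijk, J. P. M. and Kailath, T. (1966) A coding scheme for additive noise channels with feedback. I, *IEEE Trans. Inform. Theory*, **12**, pp. 172–182.

[15] Shayevitz, O. and Feder, M. (2011) Optimal feedback communication via posterior matching, *IEEE Trans. Inform. Theory*, **57**, pp. 1186–1222.

[16] Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008) Effect of mean on variance function estimation in nonparametric regression, *Ann. Statist.*, **36**, pp. 646–664.
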